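\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\MLE}{\widehat{\theta}_T}
\newcommand{\ts}{\theta^\star}
\newcommand{\one}{\mathbf{1}}

\newtheorem{ass}{Assumption}[section]
\newtheorem{theo}[ass]{Theorem}
\newtheorem{prop}[ass]{Proposition}
\newtheorem{lemme}[ass]{Lemma}

\begin{document}

\begin{frontmatter}

\title{Hawkes process with a diffusion-driven baseline:\\ a short proof of moment convergence for the maximum likelihood estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hawkes processes whose baseline follows an observed diffusion describe event data, such as spike trains, that respond both to their own past and to a continuous signal. Sadeler Perrin, Bonnet, Dion Blanc and Samson showed that the maximum likelihood estimator of this model is asymptotically normal in long time, with convergence of all moments. We give a short proof of their theorem. Restarting the point process from an empty past only removes points, so its loss of memory follows from a computation of means. This yields a law of large numbers with rate $\sqrt T$ in every $L^p$, for a class of functionals that is closed under suprema over the parameter. The classical arguments of Wald and Cram\'er then give the moments directly. The proof needs no ergodic theory for the joint Markov process, no Sobolev embedding and no large deviation theory for the likelihood field. It uses two derivatives in the parameter instead of four, and also covers unbounded baselines and degenerate diffusions.
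\end{abstract}

\begin{keyword}
Hawkes process \sep Stochastic baseline \sep Monotone coupling \sep Maximum likelihood \sep Convergence of moments
\end{keyword}

\end{frontmatter}

\section{Introduction}

A place cell of the hippocampus fires at a rate that depends on where the animal is and on how recently the cell has fired. To model such data, Sadeler Perrin, Bonnet, Dion Blanc and Samson \cite{SBDS} consider a covariate in $\R^m$ solving
\begin{equation}\label{eq:sde}
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),
\end{equation}
and a point process $N=(N_1,\dots,N_d)$ with intensity
\begin{equation}\label{eq:model}
\lambda_{\theta,i}(t)=g_{\mu_i}(X(t))+\sum_{j=1}^d\int_{(0,t)}\alpha_{ij}e^{-\beta_{ij}(t-u)}\,dN_j(u),
\qquad \theta=(\mu,\alpha,\beta).
\end{equation}
Both processes are observed on $[0,T]$. Their main result \cite[Theorem 4.7]{SBDS} concerns the maximum likelihood estimator (MLE) $\MLE$ of the true parameter $\ts$. It states that
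\[
\E\,\psi\big(\sqrt T(\MLE-\ts)\big)\xrightarrow[T\to\infty]{}\E\,\psi(\Gamma^{-1/2}\xi)
\]
for every $\mathcal C^1$ function $\psi$ whose gradient has polynomial growth. Here $\Gamma$ is the Fisher information and $\xi$ is a standard Gaussian vector. Our aim is to prove this theorem by a direct argument.

\subsection*{State of the Art}

For stationary ergodic point processes, consistency and asymptotic normality of the MLE go back to Ogata \cite{Ogata}. Clinet and Yoshida \cite{CY} gave general conditions for the convergence of moments and checked them for exponential Hawkes processes with a constant baseline; Clinet \cite{Clinet} treated marked processes. Their method controls the likelihood as a random field, by means of Sobolev's inequality and the polynomial-type large deviation inequality of Yoshida \cite{Y11}. Lighter general criteria appear in \cite{NN,Y21}, but they leave the quantitative law of large numbers to be verified in each model. For deterministic time-varying baselines, convergence in law is proved in \cite{KCD} in an infill regime.

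The only earlier proof we know for the model \eqref{eq:model} is that of \cite{SBDS}, which follows \cite{CY}. It first shows that the Markov process formed by $X$ and the $d^2$ excitation terms is exponentially ergodic. This takes a Lyapunov function and a lower bound on the transition kernel, obtained from a change of variables in $d^2$ jump times. It then derives mixing bounds uniform in $\theta$, proves identifiability by It\^o's formula, and applies \cite[Theorem 3.14]{CY}.

Our tools have well-known sources. The construction by Poisson thinning is that of Br\'emaud and Massouli\'e \cite{BM}. Couplings built on it were used to bound the dependence of Hawkes processes by Chen, Shojaie, Shea-Brown and Witten \cite{CSSW}; see \cite{CZG} for time-varying baselines. Our moment bound for time integrals is a continuous-time form of an inequality of Rio \cite{Rio} and of Dedecker and Doukhan \cite{DD}. The use of the resolvent to write linear statistics as martingale integrals is as in \cite{BDHM}. The statistical argument is that of Wald \cite{Wald} and Cram\'er \cite{Cramer}, with explicit bounds on the exceptional events, as is customary for independent observations \cite{MP}.

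\subsubsection*{Contribution and paper organization}

The simplification comes from three observations.
\begin{itemize}
\item A process restarted from an empty past is a subset of the original one. The expected distance between the two is therefore a difference of means, which is an explicit geometric series. This replaces the ergodic theory of the joint process.
\item The resulting law of large numbers needs only a Lipschitz condition in the past of $N$, and this condition survives suprema over $\theta$. Taking the suprema inside the integrals reduces the study of the likelihood to finitely many scalar functionals. This replaces the theory of \cite{CY,Y11}.
\item A nonzero linear statistic of $N$ remains random when the whole path of $X$ is known. This gives both identifiability and the invertibility of $\Gamma$, with no ellipticity and no smoothness in $x$.
\end{itemize}
No result of \cite{SBDS} or \cite{CY} is used. We rely on three classical facts, stated in \ref{app:tools}: Kunita's inequality, the martingale central limit theorem, and the exponential ergodicity of a dissipative elliptic diffusion. The proof in \cite{SBDS} relies on all three as well.

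Section \ref{sec:model} constructs the process and bounds its memory. Section \ref{sec:lln} states the law of large numbers. Section \ref{sec:mle} states the main theorem and checks that it contains that of \cite{SBDS}. The proofs are in the appendices.

\section{Hawkes process with a Markovian covariate}\label{sec:model}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm of a vector or matrix, $\norm{\cdot}_p$ for the norm of $L^p(\mathbb P)$, and $\norm{\nu}_{TV}$ for the total mass of $|\nu|$. Inequalities between vectors are componentwise, $\one=(1,\dots,1)^\top$, and $\rho$ is the spectral radius. Kernels vanish on $(-\infty,0]$. The $n$-th convolution power of a matrix kernel $h$ is $h^{*n}$, with $h^{*0}=\delta_0I$. The constants $C,c>0$ may change from line to line. They may depend on the order of the moment and on the functions considered, but never on time variables.

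A Borel function $G$ on $\R^m$ has \emph{bounded moments} if $\sup_{t\ge0}\norm{G(X(t))}_p$ is finite for every $p\ge1$.

\subsection{Model description}

We use only the following property of the covariate.

\begin{ass}[Covariate]\label{ass:X}
The process $X$ is a time-homogeneous Markov process in $\R^m$ with continuous paths, transition kernels $P_u$ and an invariant probability $\pi_X$, and
\[
\sup_{s\ge0}\E\,\norm{P_u(X(s),\cdot)-\pi_X}_{TV}\le Ce^{-cu},\qquad u\ge0.
\]
\end{ass}

In particular, the law of $X(t)$ tends to $\pi_X$ in total variation. By truncation, a function with bounded moments then belongs to every $L^p(\pi_X)$. We denote by $(\ov X(t))_{t\in\R}$ a stationary version of $X$. The next lemma is classical, and its derivation is recalled in \ref{app:tools}.

\begin{lemme}\label{lem:sde}
Let $X$ solve \eqref{eq:sde}, with $b,\sigma$ Lipschitz and $\sigma\sigma^\top$ bounded and positive definite at every point. Suppose that, for some $\gamma,\zeta>0$, we have $\langle b(x),x\rangle\le-\gamma\norm x$ for large $\norm x$ and $\E e^{\zeta\norm{X(0)}}<\infty$. Then Assumption \ref{ass:X} holds.
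\end{lemme}

Let $g=(g_{\mu_i^\star})_{i\le d}$ be the true baseline and $h(u)=(\alpha^\star_{ij}e^{-\beta^\star_{ij}u})_{i,j\le d}$ the true kernel, with $\alpha^\star_{ij},\beta^\star_{ij}>0$.

\begin{ass}[Stability]\label{ass:N}
The functions $g_i$ have bounded moments and are at least $g_->0$. The matrix $K=\int_0^\infty h(u)\,du$ satisfies $\rho(K)<1$.
\end{ass}

Assumptions \ref{ass:X} and \ref{ass:N} are in force from now on. We fix $\kappa>0$ so small that $K_\kappa=\int_0^\infty e^{\kappa u}h(u)\,du$ is finite and $\rho(K_\kappa)<1$.

\subsection{Construction from an arbitrary starting time}

Let $\Pi_1,\dots,\Pi_d$ be independent unit-rate Poisson measures on $\R\times\R_+$, independent of $(X,\ov X)$. Given a starting time $s\ge0$, put $\lambda^{(0)}=0$ and iterate
\begin{equation}\label{eq:picard}
\begin{split}
dN_i^{(n)}(t)&=\Pi_i\big(dt\times(0,\lambda_i^{(n)}(t))\big),\\
\lambda^{(n+1)}(t)&=1_{\{t>s\}}\,g(X(t))+\int_{(-\infty,t)}h(t-u)\,dN^{(n)}(u).
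\end{split}
\end{equation}
Since $g,h\ge0$, the iterates increase with $n$. Their limit $(\lambda^{[s]},N^{[s]})$ is the Hawkes process started at time $s$ from an empty past. The same induction shows that
\begin{equation}\label{eq:monotone}
\text{for $r\le s$, every point of $N^{[s]}$ is a point of $N^{[r]}$.}
\end{equation}
Replacing $X$ by $\ov X$ defines $\ov N^{[s]}$ for $-\infty\le s<\infty$, with the same property. The observed process is $N=N^{[0]}$ and its stationary version is $\ov N=\ov N^{[-\infty]}$. These are the processes of \cite{SBDS}.

The \emph{history} $\eta^{[s]}(t)$ records the ages of the points of $N^{[s]}$ strictly before $t$. Its $j$-th component is the measure on $(0,\infty)$ given by
\[
\int k(u)\,\eta_j^{[s]}(t)(du)=\int_{(-\infty,t)}k(t-u)\,dN_j^{[s]}(u).
\]
We define $\eta(t)$, $\ov\eta^{[s]}(t)$ and $\ov\eta(t)$ likewise from $N$, $\ov N^{[s]}$ and $\ov N$. Histories and their differences are measured in the norm
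\[
|\eta|_\kappa=\sum_{j=1}^d\int e^{-\kappa u}\,|\eta_j|(du).
\]

\begin{prop}[Moments and loss of memory]\label{prop:restart}
For $p\ge1$ and $0\le r\le s\le t$,
\[
\E\,|\eta^{[s]}(t)|_\kappa^p\le C,
\qquad
\E\,|\eta^{[r]}(t)-\eta^{[s]}(t)|_\kappa\le Ce^{-\kappa(t-s)}.
\]
The same bounds hold for $\ov\eta$, with $-\infty\le r\le s\le t$.
\end{prop}

The proof is in \ref{app:restart}.

\section{Long-time behavior of additive functionals}\label{sec:lln}

\subsection{Admissible functions}

Consider measurable real functions $f(x,\eta)$, where $x\in\R^m$ and $\eta$ is a $d$-tuple of measures with $|\eta|_\kappa<\infty$. We call $f$ \emph{admissible} if there are a function $G\ge1$ with bounded moments and a number $q\ge1$ such that, for all $x,\eta,\eta'$,
\begin{equation}\label{eq:adm}
|f(x,\eta)|\le R^q,\qquad |f(x,\eta)-f(x,\eta')|\le R^q\,|\eta-\eta'|_\kappa,
\end{equation}
where $R=G(x)+|\eta|_\kappa+|\eta'|_\kappa$. Sums, products and Lipschitz functions of admissible functions are admissible. So is the supremum of a countable family sharing the same pair $(G,q)$.

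We use the shorthand
\[
f(t)=f(X(t),\eta(t)),\qquad \ov f(t)=f(\ov X(t),\ov\eta(t)),\qquad \pi(f)=\E\,\ov f(0).
\]
The process $\ov f$ is stationary, because \eqref{eq:picard} commutes with time shifts. By Proposition \ref{prop:restart}, $f(t)$ and $\ov f(t)$ are bounded in every $L^p$. For example,
\[
\lambda_i^\star(x,\eta)=g_i(x)+\sum_{j=1}^d\int h_{ij}\,d\eta_j
\]
is admissible, and $\lambda_i^\star(t)$ is the intensity of $N_i$.

\subsection{Law of large numbers}

An \emph{additive functional} is a process
\[
A_T=\int_0^Tf_0(t)\,dt+\sum_{i=1}^d\int_0^Tf_i(t)\,dN_i(t)
\]
with $f_0,\dots,f_d$ admissible. Its \emph{rate} is $\pi(f_0+\sum_if_i\lambda_i^\star)$. An event depending on $T$ is \emph{rare} if its probability is $O(T^{-L})$ for every $L>0$.

\begin{theo}\label{th:lln}
Let $A$ be an additive functional with rate $a$. For all $p\ge1$ and $T\ge1$,
\[
\norm{A_T-aT}_p\le C\sqrt T.
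\]
In particular, $\{|A_T/T-a|\ge\varepsilon\}$ is rare for every $\varepsilon>0$.
\end{theo}

The proof, given in \ref{app:lln}, bounds the influence of time $s$ on time $t$ by restarting $N$ at the midpoint. The covariate forgets its state during the first half of the interval, and the point process forgets its past during the second.

\section{Inference by maximum likelihood}\label{sec:mle}

\subsection{Statistical model}

As in \cite{SBDS}, the parameter set is $\Theta=\Theta_1\times[\underline\alpha,\ov\alpha]^{d^2}\times[\underline\beta,\ov\beta]^{d^2}$. Here $\underline\alpha,\underline\beta>0$, and $\Theta_1$ is an arbitrary compact set of values of $\mu=(\mu_1,\dots,\mu_d)$, each $\mu_i$ being a vector. We decrease $\kappa$ so that $\kappa<\underline\beta$, and set
\[
\lambda_{\theta,i}(x,\eta)=g_{\mu_i}(x)+\sum_{j=1}^d\int\alpha_{ij}e^{-\beta_{ij}u}\,\eta_j(du).
\]
Then $\lambda_{\theta,i}(t)$ is the intensity \eqref{eq:model}, and $\lambda_{\ts,i}=\lambda_i^\star$. The symbol $\nabla$ denotes differentiation in the parameter.

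\subsection{Assumptions}

\begin{ass}[Regularity]\label{ass:reg}
The set $\Theta$ contains an open ball $B$ centered at $\ts$. For each $i$, the function $g_{\mu_i}(x)$ is Borel in $x$ and at least $g_-$. As a function of the parameter, it is continuous on $\Theta$ and $\mathcal C^2$ on $B$. The functions
\[
\sup_{\theta\in\Theta}g_{\mu_i},\qquad \sup_{\theta\in B}\norm{\nabla g_{\mu_i}},\qquad \sup_{\theta\in B}\norm{\nabla^2g_{\mu_i}}
\]
have bounded moments.
\end{ass}

\begin{ass}[Identifiability of the baseline]\label{ass:id}
\leavevmode
\begin{enumerate}
\item[(a)] If $\mu\in\Theta_1$ and $g_{\mu_i}=g_{\mu_i^\star}$ $\pi_X$-a.e.\ for every $i$, then $\mu=\mu^\star$.
\item[(b)] For each $i$, if $v^\top\nabla_{\mu_i}g_{\mu_i^\star}=0$ $\pi_X$-a.e., then $v=0$.
\end{enumerate}
\end{ass}

\subsection{Asymptotic behavior of the MLE}

The log-likelihood and the Fisher information are
\begin{align*}
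\ell_T(\theta)&=\sum_{i=1}^d\Big(\int_0^T\log\lambda_{\theta,i}(t)\,dN_i(t)-\int_0^T\lambda_{\theta,i}(t)\,dt\Big),\\
\Gamma&=\sum_{i=1}^d\pi\Big(\frac{\nabla\lambda_{\ts,i}\,\nabla\lambda_{\ts,i}^\top}{\lambda_i^\star}\Big).
\end{align*}
Let $\MLE$ be any measurable maximizer of $\ell_T$ over $\Theta$, and put
\[
u_T=\sqrt T(\MLE-\ts),\qquad \Delta_T=T^{-1/2}\,\nabla\ell_T(\ts).
\]

\begin{theo}[Asymptotic normality with moments]\label{th:main}
Under Assumptions \ref{ass:X}, \ref{ass:N}, \ref{ass:reg} and \ref{ass:id}, the matrix $\Gamma$ is positive definite and $u_T-\Gamma^{-1}\Delta_T\to0$ in $L^p$ for every $p\ge1$. Moreover, for every continuous function $\psi$ of polynomial growth,
\[
\E\,\psi(u_T)\xrightarrow[T\to\infty]{}\E\,\psi(\Gamma^{-1/2}\xi),\qquad \xi\sim\mathcal N(0,I).
\]
\end{theo}

\paragraph{Sketch of proof} Away from $\ts$, the log-likelihood ratio lies below the maximum of finitely many additive functionals with negative rates. Near $\ts$, the oscillation of the Hessian lies below one additive functional with a small rate. By Theorem \ref{th:lln}, the likelihood equation can therefore be linearized outside a rare event. That event contributes nothing to the limit of any moment, since $\norm{u_T}\le C\sqrt T$. The full proof is in \ref{app:main}.

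\subsection{A useful result: separating baseline and excitation}

The negativity of these rates and the invertibility of $\Gamma$ come from the next proposition, proved in \ref{app:id}.

\begin{prop}\label{prop:id}
Suppose Assumption \ref{ass:reg} holds.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:id}(a), if $\theta\in\Theta$ and $\ov\lambda_{\theta,i}(0)=\ov\lambda_{\ts,i}(0)$ almost surely for every $i$, then $\theta=\ts$.
\item[(ii)] The matrix $\Gamma$ is invertible if and only if Assumption \ref{ass:id}(b) holds.
\end{enumerate}
\end{prop}

\subsection{Discussion of the assumptions}

\subsubsection*{Comparison with the original statement}

Theorem \ref{th:main} contains \cite[Theorem 4.7]{SBDS}. The hypotheses made there on the diffusion and its initial law include those of Lemma \ref{lem:sde}, so Assumption \ref{ass:X} holds. The condition $\rho(K)<1$ is the same. The baselines of \cite{SBDS} lie between two positive constants on an invariant ball. This ball must be $\R^m$, because an elliptic diffusion leaves every bounded set. The baselines are also $\mathcal C^4$ in $\mu$, and the suprema of their derivatives have bounded moments. This gives the smoothness and the bounds in Assumptions \ref{ass:N} and \ref{ass:reg}. Assumption \ref{ass:id} is the second item of \cite[Assumption 4.2]{SBDS}.

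We have made explicit two conventions without which the conclusion of \cite{SBDS} cannot be asserted. First, $\ts$ is interior to $\Theta$, as in \cite{CY}. If for instance $\alpha_{11}^\star=\ov\alpha$, one coordinate of $u_T$ is nonpositive and cannot have the stated limit. Second, the nonvanishing of $\nabla g_{\mu_i}$ required in \cite{SBDS} is understood in every direction $v$, which is how their proof uses it. By Proposition \ref{prop:id}(ii), this is exactly the condition for $\Gamma^{-1/2}$ to exist.

\subsubsection*{Degenerate diffusions and unbounded baselines}

Section 4.5 of \cite{SBDS} suggests that ellipticity can be relaxed. Section 6.2 supports this by simulating a Kramers oscillator with the unbounded baseline $\mu_1+\mu_2(1-x)^2/2$. In our proof, ellipticity serves only to verify Assumption \ref{ass:X}. The Kramers oscillator started at a fixed point satisfies that assumption, and polynomials have bounded moments along it \cite[Theorem 3.2]{MSH}. Its invariant law has a density, which gives Assumption \ref{ass:id}. Theorem \ref{th:main} therefore covers this example, with $\Theta_1$ compact in $(0,\infty)^2$ and $\ts$ interior.

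\section{Conclusion and discussion}

The convergence of moments of the MLE follows from one scalar estimate, Theorem \ref{th:lln}. That estimate needs ergodicity of the covariate alone, because the point process is handled by monotonicity. We do not obtain the convergence in weighted total variation of the joint Markov process \cite[Theorem 3.4]{SBDS}, which the inference turns out not to need. Positivity of the kernel is essential to \eqref{eq:monotone}. For models with inhibition, the coupling of \cite{CSSW} would be the natural substitute.

\appendix

\section{Notation and classical results}\label{app:tools}

Let $\F_t$ be generated by $(X(u))_{u\le t}$ and the restriction of $\Pi=(\Pi_i)$ to $(-\infty,t]\times\R_+$. Martingales and predictability refer to the larger filtration $\F_t\vee\sigma(X,\ov X)$, for which $\Pi$ is still Poisson. Histories involve only the strict past, so the intensities in \eqref{eq:picard} and the processes $f(t)$ are predictable. We write
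\[
dM_i=dN_i-\lambda_i^\star(t)\,dt,\qquad d\ov M_i=d\ov N_i-\ov\lambda_i^\star(t)\,dt.
\]
Distinct components have no common jumps, so these martingales are orthogonal for distinct $i$.

\paragraph{Kunita's inequality {\cite[Theorem 4.4.23]{App}}} Let $H$ and $\lambda\ge0$ be predictable, with $\E\int|H|\lambda\,dt<\infty$, and let $dQ=\Pi_i(dt\times(0,\lambda(t)))$. For $p\ge2$,
\[
\E\Big|\int H\,(dQ-\lambda\,dt)\Big|^p\le C\,\E\Big(\int H^2\lambda\,dt\Big)^{p/2}+C\,\E\int|H|^p\lambda\,dt.
\]
Minkowski's inequality gives two consequences. If $k\ge0$ is deterministic, bounded and integrable, and $a=\sup_t\norm{\lambda(t)}_p$, then
\begin{equation}\label{eq:K1}
\Big\lVert\int k\,dQ\Big\rVert_p\le a\int k(t)\,dt+C(1+\sqrt a),
\end{equation}
where $C$ depends only on $p$, $\sup k$ and $\int k$. If $H(t)$ and $\lambda(t)$ are bounded in every $L^p$, then
\begin{equation}\label{eq:K2}
\Big\lVert\int_0^TH\,(dQ-\lambda\,dt)\Big\rVert_p\le C\sqrt T,\qquad T\ge1.
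\end{equation}

\paragraph{Martingale central limit theorem {\cite{Reb}}} Let $(L^T_v)_{v\in[0,1]}$ be square-integrable vector martingales starting at $0$. Suppose that their predictable brackets satisfy $\langle L^T\rangle_v\to v\Gamma$ in probability for each $v$, and that $\E\sum_{v\le1}\norm{L^T_v-L^T_{v-}}^3\to0$. Then $L^T_1$ converges in law to $\mathcal N(0,\Gamma)$.

\paragraph{Ergodicity of elliptic diffusions} Let $b,\sigma$ be Lipschitz and $\sigma\sigma^\top$ everywhere positive definite. Then $P_1$ is strong Feller and charges every nonempty open set \cite{SV}, so compact sets are petite for $P_1$ \cite[Proposition 6.1.5 and Theorem 6.2.5]{MTbook}. Suppose that the generator $\mathcal A$ satisfies $\mathcal AV\le-cV+C$ for a smooth $V\ge1$ tending to infinity at infinity. Then \cite[Theorem 6.1]{MT} gives an invariant probability $\pi_X$ with
\begin{equation}\label{eq:MT}
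\norm{P_u(x,\cdot)-\pi_X}_{TV}\le CV(x)e^{-cu}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:sde}]
For $V(x)=\exp(\zeta\sqrt{1+\norm x^2})$, differentiation gives
\[
\limsup_{\norm x\to\infty}\frac{\mathcal AV(x)}{V(x)}\le-\zeta\gamma+\frac{\zeta^2}2\sup_x\operatorname{tr}\sigma\sigma^\top(x).
\]
After decreasing $\zeta$, the right side is negative, so $\mathcal AV\le-cV+C$. Dynkin's formula gives $\sup_s\E V(X(s))<\infty$. Now take $x=X(s)$ in \eqref{eq:MT} and take expectations.
\end{proof}

\section{Proof of Proposition \ref{prop:restart}}\label{app:restart}

The argument uses only that $g(X(t))$ is bounded in every $L^p$, so it applies equally to $\ov X$.

\paragraph{Moments} Take $p\ge2$ and put $a_i^{(n)}=\sup_t\norm{\lambda_i^{(n)}(t)}_p$. By \eqref{eq:picard} and \eqref{eq:K1}, these numbers are finite and
\[
a^{(n)}\le a^{(n+1)}\le Ka^{(n)}+C\big(1+\norm{a^{(n)}}^{1/2}\big)\one.
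\]
The matrix $(I-K)^{-1}=\sum_{k\ge0}K^k$ has nonnegative entries, so $\norm{a^{(n)}}\le C(1+\norm{a^{(n)}}^{1/2})$. Thus $a^{(n)}$ is bounded uniformly in $n$ and $s$. By monotone convergence, $\norm{\lambda_i^{[s]}(t)}_p\le C$. Applying \eqref{eq:K1} with $k(u)=e^{-\kappa(t-u)}1_{\{u<t\}}$ gives the first bound.

\paragraph{Loss of memory} Let $m_s(u)=1_{\{u>s\}}\E\,g(X(u))$. Taking expectations in \eqref{eq:picard} gives $\E\lambda^{[s]}=\sum_{n\ge0}h^{*n}*m_s$. Since $0\le m_r-m_s\le C1_{(-\infty,s]}\one$,
\[
\int_\R e^{\kappa u}\,\E\big[\lambda^{[r]}(u)-\lambda^{[s]}(u)\big]du
=\sum_{n\ge0}K_\kappa^n\int_\R e^{\kappa u}(m_r-m_s)(u)\,du\le Ce^{\kappa s}\one.
\]
By \eqref{eq:monotone}, $N^{[r]}-N^{[s]}$ is a nonnegative measure. Hence
\begin{align*}
\E\,|\eta^{[r]}(t)-\eta^{[s]}(t)|_\kappa
&=\sum_j\int_{-\infty}^te^{-\kappa(t-u)}\,\E\big[\lambda_j^{[r]}(u)-\lambda_j^{[s]}(u)\big]du\\
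&\le Ce^{-\kappa(t-s)}.
\end{align*}
This is the second bound. \qed

\section{Proof of Theorem \ref{th:lln}}\label{app:lln}

The function $f=f_0+\sum_if_i\lambda_i^\star-a$ is admissible, $\pi(f)=0$, and
\[
A_T-aT=S_T+\sum_i\int_0^Tf_i(t)\,dM_i(t),\qquad S_T=\int_0^Tf(t)\,dt.
\]
By \eqref{eq:K2}, it suffices to prove $\norm{S_T}_p\le C\sqrt T$ for even integers $p\ge2$.

\paragraph{Step 1: conditional expectations} We show that
\begin{equation}\label{eq:forget}
\big\lVert\E[f(t)\mid\F_s]\big\rVert_p\le Ce^{-c(t-s)},\qquad 0\le s\le t.
\end{equation}
Let $u=(t-s)/2$ and $r=s+u$. Restart both point processes at time $r$, and set
\[
F=f\big(X(t),\eta^{[r]}(t)\big),\qquad \ov F=f\big(\ov X(t),\ov\eta^{[r]}(t)\big).
\]
In \eqref{eq:adm} we have $R^q|\eta-\eta'|_\kappa\le R^{q+1/2}|\eta-\eta'|_\kappa^{1/2}$. The Cauchy--Schwarz inequality and Proposition \ref{prop:restart} therefore give
\begin{equation}\label{eq:half1}
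\E|f(t)-F|+\E|\ov f(t)-\ov F|\le Ce^{-\kappa u/2}.
\end{equation}

The variable $F$ is a function of the path of $X$ on $[r,t]$ and of the points of $\Pi$ after time $r$. The variable $\ov F$ is the same function of $\ov X$ and $\Pi$. By the Markov property of the covariate, there is a single Borel function $\varphi$ such that
\[
\E[F\mid\F_r]=\varphi(X(r)),\qquad \E[\ov F\mid\ov X(r)]=\varphi(\ov X(r)).
\]
With $\nu=P_u(X(s),\cdot)$, it follows that $\E[F\mid\F_s]=\nu(\varphi)$ and $\E\ov F=\pi_X(\varphi)$. The Cauchy--Schwarz inequality for the measure $|\nu-\pi_X|$ gives
\[
|\nu(\varphi)-\pi_X(\varphi)|\le\norm{\nu-\pi_X}_{TV}^{1/2}\,\big(\nu(\varphi^2)+\pi_X(\varphi^2)\big)^{1/2}.
\]
By Jensen's inequality, $\E\,\nu(\varphi^2)+\pi_X(\varphi^2)\le\E F^2+\E\ov F^2\le C$. Taking expectations, with Cauchy--Schwarz once more and Assumption \ref{ass:X}, we obtain
\begin{equation}\label{eq:half2}
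\E\big|\E[F\mid\F_s]-\E\ov F\big|\le Ce^{-cu}.
\end{equation}

Since $\E\ov f(t)=0$, the bounds \eqref{eq:half1} and \eqref{eq:half2} prove \eqref{eq:forget} in $L^1$. The variable $Y=\E[f(t)\mid\F_s]$ is bounded in every $L^p$, and $(\E|Y|^p)^2\le\E|Y|\;\E|Y|^{2p-1}$. This proves \eqref{eq:forget}.

\paragraph{Step 2: moments of the integral} The chain rule, applied twice, gives
\[
S_T^p=p(p-1)\iint_{0<s<t<T}S_s^{p-2}f(s)f(t)\,ds\,dt.
\]
Let $D=\sup_{t\le T}\norm{S_t}_p$, which is finite. Conditioning on $\F_s$ and applying H\"older's inequality and \eqref{eq:forget}, we get
\[
\big|\E[S_s^{p-2}f(s)f(t)]\big|\le D^{p-2}\,\norm{f(s)}_p\,\big\lVert\E[f(t)\mid\F_s]\big\rVert_p\le CD^{p-2}e^{-c(t-s)}.
\]
Integrating gives $\E S_{T'}^p\le CTD^{p-2}$ for every $T'\le T$. Thus $D^p\le CTD^{p-2}$, that is, $D\le C\sqrt T$. The last assertion of the theorem follows from Markov's inequality, since $p$ is arbitrary. \qed

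\section{Proof of Proposition \ref{prop:id}}\label{app:id}

Let $k=(k_1,\dots,k_d)$ be a row vector of bounded integrable functions on $(0,\infty)$, and let $\phi$ be a Borel function on $\R^m$. We claim that if
\begin{equation}\label{eq:linear}
\phi(\ov X(0))+\int_{(-\infty,0)}k(-u)\,d\ov N(u)=0\quad\text{a.s.},
\end{equation}
then $k=0$ a.e., and consequently $\phi=0$ $\pi_X$-a.e.

Since $\rho(K)<1$, the series $w=\sum_{n\ge0}k*h^{*n}$ converges in $L^1\cap L^\infty$, and $w-w*h=k$. Inserting the expression of $\ov\lambda^\star$ and using Fubini's theorem, we find
\[
Z:=\int_{(-\infty,0)}w(-u)\,d\ov M(u)=\int_{(-\infty,0)}k(-u)\,d\ov N(u)-\int_{-\infty}^0w(-u)\,g(\ov X(u))\,du.
\]
By \eqref{eq:linear}, $Z$ is a function of the path $\ov X$. But $\ov M$ is a martingale for a filtration that contains this whole path from the start, so $Z=\E[Z\mid\ov X]=0$. Therefore
\[
0=\E Z^2=\sum_j\pi(\lambda_j^\star)\int_0^\infty w_j(u)^2\,du\ge g_-\int_0^\infty\norm{w(u)}^2\,du.
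\]
Hence $w=0$ and $k=0$ a.e., which proves the claim.

For (i), apply the claim to $\ov\lambda_{\theta,i}(0)-\ov\lambda_{\ts,i}(0)$, for which
\[
\phi=g_{\mu_i}-g_{\mu_i^\star},\qquad k_j(u)=\alpha_{ij}e^{-\beta_{ij}u}-\alpha_{ij}^\star e^{-\beta_{ij}^\star u}.
\]
Since $\alpha_{ij}^\star>0$, it gives $\alpha=\alpha^\star$ and $\beta=\beta^\star$. Assumption \ref{ass:id}(a) then gives $\mu=\mu^\star$.

For (ii), note that $v^\top\Gamma v=0$ if and only if $v^\top\nabla\ov\lambda_{\ts,i}(0)=0$ a.s.\ for every $i$. This is \eqref{eq:linear} with
\[
\phi=v_{\mu_i}^\top\nabla_{\mu_i}g_{\mu_i^\star},\qquad k_j(u)=(v_{\alpha_{ij}}-\alpha_{ij}^\star v_{\beta_{ij}}u)\,e^{-\beta_{ij}^\star u}.
\]
By the claim, it holds exactly when $v_\alpha=v_\beta=0$ and $v_{\mu_i}^\top\nabla_{\mu_i}g_{\mu_i^\star}=0$ $\pi_X$-a.e.\ for every $i$. \qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}

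The matrix $\Gamma$ is positive definite by Proposition \ref{prop:id}(ii).

Since $\kappa<\underline\beta$, the kernels $\alpha_{ij}e^{-\beta_{ij}u}$ and their first two derivatives in $\theta$ are bounded by $Ce^{-\kappa u}$ on $\Theta$. The maps $y\mapsto\log y$ and $y\mapsto1/y$ are Lipschitz on $[g_-,\infty)$. By Assumption \ref{ass:reg}, the following functions are therefore admissible, entry by entry, with one common pair $(G,q)$:
\[
\lambda_{\theta,i},\ \log\lambda_{\theta,i}\quad(\theta\in\Theta),
\qquad
\nabla^j\lambda_{\theta,i},\ \nabla^j\log\lambda_{\theta,i}\quad(\theta\in B,\ j=1,2).
\]
They are continuous in $\theta$. Their suprema over sets of parameters thus reduce to countable suprema and are admissible. The common bound $(G(x)+|\eta|_\kappa)^q$ justifies differentiating $\ell_T$ twice under the integrals on $B$, as well as both uses of dominated convergence below.

\paragraph{Step 1: localization} Fix $\theta\in\Theta\setminus\{\ts\}$ and let $U$ be an open ball of $\Theta$ centered at $\theta$. Then $\sup_U\ell_T-\ell_T(\ts)$ is at most the additive functional
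\[
A_T^U=\sum_i\int_0^T\sup_{\theta'\in U}\log\frac{\lambda_{\theta',i}}{\lambda_i^\star}(t)\,dN_i(t)
+\sum_i\int_0^T\sup_{\theta'\in U}(\lambda_i^\star-\lambda_{\theta',i})(t)\,dt.
\]
By dominated convergence, as $U$ shrinks to $\theta$, the rate of $A^U$ tends to
\[
\sum_i\pi\Big(\lambda_i^\star\log\frac{\lambda_{\theta,i}}{\lambda_i^\star}+\lambda_i^\star-\lambda_{\theta,i}\Big).
\]
This number is negative, by Proposition \ref{prop:id}(i) and the inequality $\log y<y-1$ for $y\ne1$. Choose $U$ so that $A^U$ has a negative rate. The event $\{\MLE\in U\}$ is contained in $\{A_T^U\ge0\}$, so it is rare by Theorem \ref{th:lln}.

For any $\delta>0$, finitely many such balls cover the compact set $\{\theta\in\Theta:\norm{\theta-\ts}\ge\delta\}$. Hence $\{\norm{\MLE-\ts}\ge\delta\}$ is rare.

\paragraph{Step 2: the Hessian} The entries of $\nabla^2\ell_T(\ts)$ are additive functionals, and their rates form the matrix
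\[
\sum_i\pi\big(\lambda_i^\star\nabla^2\log\lambda_{\ts,i}-\nabla^2\lambda_{\ts,i}\big)=-\Gamma.
\]
Let $B_\delta\subset B$ be the open ball of radius $\delta$ about $\ts$, and consider the admissible function
\[
\omega_\delta=\sum_i\sup_{\theta\in B_\delta}\Big(\norm{\nabla^2\log\lambda_{\theta,i}-\nabla^2\log\lambda_{\ts,i}}+\norm{\nabla^2\lambda_{\theta,i}-\nabla^2\lambda_{\ts,i}}\Big).
\]
Then
\[
\sup_{\theta\in B_\delta}\norm{\nabla^2\ell_T(\theta)-\nabla^2\ell_T(\ts)}\le\int_0^T\omega_\delta(t)\,dt+\sum_i\int_0^T\omega_\delta(t)\,dN_i(t).
\]
By dominated convergence, the rate of the right side tends to $0$ with $\delta$. Given $\varepsilon>0$, fix $\delta$ so that this rate is less than $\varepsilon/2$. By Theorem \ref{th:lln} and Step 1, the event
\[
\Omega_T=\Big\{\MLE\in B_\delta,\ \sup_{\theta\in B_\delta}\norm{T^{-1}\nabla^2\ell_T(\theta)+\Gamma}\le\varepsilon\Big\}
\]
has a rare complement.

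\paragraph{Step 3: the score} With $H_i=\nabla\log\lambda_{\ts,i}$, we have $\Delta_T=L_1^T$, where
\[
L_v^T=\frac1{\sqrt T}\sum_i\int_0^{vT}H_i(t)\,dM_i(t).
\]
By \eqref{eq:K2}, $(\Delta_T)_{T\ge1}$ is bounded in every $L^p$. By Theorem \ref{th:lln},
\[
\langle L^T\rangle_v=\frac1T\sum_i\int_0^{vT}(H_iH_i^\top\lambda_i^\star)(t)\,dt\longrightarrow v\Gamma\quad\text{in probability}.
\]
The expected sum of the cubed jump sizes is
\[
T^{-3/2}\sum_i\int_0^T\E\big[\norm{H_i(t)}^3\lambda_i^\star(t)\big]\,dt=O(T^{-1/2}).
\]
By the martingale central limit theorem, $\Delta_T$ converges in law to $\mathcal N(0,\Gamma)$.

\paragraph{Step 4: conclusion} On $\Omega_T$, the maximizer is interior, so $\nabla\ell_T(\MLE)=0$. Integrating the Hessian along the segment from $\ts$ to $\MLE$ gives $\norm{\Gamma u_T-\Delta_T}\le\varepsilon\norm{u_T}$. Outside $\Omega_T$, we use that $\Theta$ is bounded, so $\norm{u_T}\le C\sqrt T$. Altogether,
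\[
\norm{\Gamma u_T-\Delta_T}\le\varepsilon\norm{u_T}+\big(C\sqrt T+\norm{\Delta_T}\big)1_{\Omega_T^c}.
\]
Since $\Omega_T^c$ is rare, the last term tends to $0$ in every $L^p$. Thus, for all $\varepsilon>0$ and $p\ge1$,
\[
\norm{\Gamma u_T-\Delta_T}_p\le\varepsilon\norm{u_T}_p+o(1).
\]
Taking $\varepsilon$ below the smallest eigenvalue of $\Gamma$ shows that $\norm{u_T}_p$ is bounded. Letting $T\to\infty$ and then $\varepsilon\to0$ shows that $u_T-\Gamma^{-1}\Delta_T\to0$ in $L^p$. By Step 3, $u_T$ converges in law to $\Gamma^{-1/2}\xi$. As $u_T$ is bounded in every $L^p$, the variables $\psi(u_T)$ are uniformly integrable for every continuous $\psi$ of polynomial growth, and their expectations converge to $\E\,\psi(\Gamma^{-1/2}\xi)$. \qed

\end{document}
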